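# Damping Bounds for Signum-Based Distributed Resource Allocation With Nonidentical Time-Varying Hessians

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how much linear damping a signum-based exchange of marginal costs needs in order to track the optimal allocation for time-varying quadratic costs from every feasible initial state. The network is fixed, undirected, and connected, with $N$ agents and diameter $D$. The Hessians are normalized and have bounded condition number. Their rate of change is at most $\sigma$, and $\varepsilon$ measures their distance from a class containing all identical and all constant families. We prove that any damping above $\varepsilon\sigma$ gives exact tracking in finite time, with a signum gain independent of the initial state. For two or more resources on rings and paths with $C/N\le\varepsilon\le1/2$, this bound is optimal up to an absolute constant. Below a constant multiple of it, one smooth periodic family of Hessians produces a nonoptimal periodic orbit for every positive signum gain. No damping is needed for one resource or, with suitable link weights, when $\varepsilon$ is below a constant multiple of $1/D$. Conversely, for two or more resources and $4\pi(1+\ln N)/D\le\varepsilon\le1/2$, every bounded, odd, monotone, nondegenerate exchange law has an unbounded solution for suitable Hessians that vary arbitrarily slowly.**

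***Index Terms*—Distributed algorithms, lower bounds, nonsmooth consensus, resource allocation, time-varying cost functions.**

## I. Introduction

In the optimal resource allocation problem, a group of agents divides a common demand so as to minimize the sum of their local costs. A classical distributed solution lets neighbors move resources toward the one with the lower marginal cost [1], [2]. Such an exchange keeps the allocation feasible at all times. Saturated and quantized versions for several resources are studied in [3], where time enters the costs through an additive term.

When the marginal costs depend on time, the optimum moves and must be tracked. A centralized prediction–correction method is given in [4]. Signum couplings achieve exact distributed tracking of averages in [5], of unconstrained optimizers in [6], and of allocations with time-varying resources in [7]. Wang, Sun, and Ren [8] treat one resource with time-varying quadratic costs in two cases: identical time-varying Hessians $a(t)$, and nonidentical constant Hessians. Both of their algorithms for the first case add linear damping to the signum term. One uses a leak $\alpha>\sup|\dot a/a|$. The other, introduced to make the gains independent of the initial state, uses a linear coupling $\zeta$ with $\zeta\lambda_2>\sup|\dot a/a|$, where $\lambda_2$ is the algebraic connectivity. Later work adds time-varying resources [9], and handles nonidentical time-varying Hessians through distributed estimators [10] or fixed-time consensus terms [11].

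This article asks how far those damping conditions can be lowered, and whether the separation into two cases reflects a real obstruction. We allow $n$ resources and measure the distance from the two cases by a mismatch $\varepsilon$. With $\sigma$ a bound on the rate of change of the Hessians, the results are as follows.

1. On every connected undirected graph, $\alpha+\zeta\lambda_2>\varepsilon\sigma$ suffices (Theorem 1).
2. No damping is needed if $n=1$, or if $\varepsilon$ is below an explicit threshold. With suitable link weights and bounded condition number, this threshold has order $1/D$ (Theorem 2).
3. On rings and paths with $n\ge2$ and $C/N\le\varepsilon\le1/2$, damping of order $\varepsilon\sigma$ is necessary, whatever the positive signum gain (Theorem 3).
4. If $n\ge2$ and $4\pi(1+\ln N)/D\le\varepsilon\le1/2$, every bounded, odd, monotone, nondegenerate exchange law can be driven to infinity, for any $\sigma>0$ (Theorem 4).

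Comparison with the literature: The works [7]–[11] give sufficient gains. To our knowledge, no lower bound on the damping, and no obstruction for bounded exchange laws under slowly varying Hessians, has been given before. Relative to [8], the sufficient damping is multiplied by $\varepsilon$, and nonidentical time-varying matrix Hessians are allowed. Our lower bounds concern exchange laws. They do not apply to other architectures, such as that of [10], and they do not contradict [8].

Several tools are borrowed. The Lyapunov function in Theorem 1(a) is of Lur'e–Popov type [12], and rate-dependent stability criteria for time-varying gains are classical [13]. The signum coupling is treated as a subgradient of total variation, as in [14]. The link weights come from path counting [15]. The counterexamples rectify an oscillation through a nonlinearity, as a ratchet does [16]. Theorem 4 also uses shifted partitions into layers [17] and Blackwell's approachability argument [18].

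## II. Preliminaries

### A. Notation and Graph Theory

Let $\|\cdot\|$ denote the Euclidean norm and the induced matrix norm. For $y\in\mathbb R^n$, let $\operatorname{Sgn}(y)=\{y/\|y\|\}$ if $y\ne0$, and let $\operatorname{Sgn}(0)$ be the closed unit ball.

The graph $G=(\mathcal I,\mathcal E)$ is fixed, undirected, and connected, and has $N\ge2$ nodes. Sums over $\mathcal E$ count each edge $\{i,j\}$ once. Let $N_i$ be the neighbor set of node $i$, $d_{\max}$ the maximum degree, $D$ the diameter, $L$ the Laplacian, and $\lambda_2$ its second smallest eigenvalue. Let
$$h=\min_{0<|\mathcal S|\le N/2}|\partial\mathcal S|/|\mathcal S|,$$
where $\partial\mathcal S$ is the set of edges leaving $\mathcal S$. Rings and paths satisfy $\lambda_2\ge4/N^2$ and $h\ge2/N$.

A vector $z\in\mathbb R^{nN}$ has blocks $z_i\in\mathbb R^n$. Let $\mathcal Z=\{z:\sum_iz_i=0\}$, let $\Pi$ be the orthogonal projection onto $\mathcal Z$, and put $\mathbf L=L\otimes I$ and $\mathrm{TV}(z)=\sum_{\mathcal E}\|z_i-z_j\|$. Then
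$$\mathrm{TV}(z)^2\ge z^T\mathbf Lz\ge\lambda_2\|\Pi z\|^2.\tag{1}$$

We use two choices of edge weights. The *unit weights* are $w_{ij}=1$. For the *path weights*, fix a root and one shortest path from each node to the root, and let $w_{ij}$ be the number of these paths that contain $\{i,j\}$.

### B. Auxiliary Results

The first lemma is used in the convergence proofs.

*Lemma 1:* Let $A_i$ be symmetric with $I\preceq A_i\preceq\kappa I$, let $e\in\mathcal Z$, and put $r_i=A_ie_i$. Then $\|e\|\le\|\Pi r\|$, and
$$\sum_{\mathcal E}w_{ij}(\|e_i\|+\|e_j\|)\le\Gamma\sum_{\mathcal E}w_{ij}\|r_i-r_j\|,\tag{2}$$
where $\Gamma=2(1+\kappa)d_{\max}/h$ for the unit weights and $\Gamma=2(1+\kappa)D$ for the path weights.

*Proof:* See Appendix A. ∎

In the counterexamples, we first design the allocations and marginal costs. The next lemma then supplies Hessians that relate them.

*Lemma 2:* Let $x(t),p(t)\in\mathbb R^n$ be locally Lipschitz, with $x(t)\ne0$ for all $t$. Suppose that, almost everywhere,
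$$\|p-(1+\varepsilon)x\|\le\varepsilon\|x\|,\qquad \|\dot p\|+(1+2\varepsilon)\|\dot x\|\le\sigma\|x\|.\tag{3}$$
Then there is a symmetric Lipschitz matrix $A(t)$ such that $p=Ax$ and
$$I\preceq A(t)\preceq(1+2\varepsilon)I,\qquad\|\dot A(t)\|\le\sigma.\tag{4}$$
If $(x,p)$ is smooth and periodic, so is $A$.

*Proof:* See Appendix B. ∎

The last lemma gives a configuration with zero sum that can be flattened across most edges by small relative changes.

*Lemma 3:* Let $n\ge2$ and $\varepsilon>0$. Suppose that either
$$\frac{4\pi(1+\ln N)}{D}\le\varepsilon\le\frac12,\tag{5}$$
or $G$ is a ring or a path with
$$N\ge5,\qquad\frac{\varepsilon}{1+\varepsilon}>\sin\frac{2\pi}{N}.\tag{6}$$
Then there are $m<\varepsilon/(1+\varepsilon)$, a vector $q\in\mathcal Z$ with all $q_i\ne0$, and vectors $q^1,\dots,q^M\in\mathbb R^{nN}$ such that:

1. $\|q_i^l-q_i\|\le m\|q_i\|$ for all $i$ and $l$;
2. for each edge $\{i,j\}$, $q_i^l=q_j^l$ for more than $M/2$ values of $l$.

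*Proof:* See Appendix C. ∎

### C. Exchange Law and Problem Formulation

The optimal trajectory is
$$x^*(t)=\operatorname*{argmin}_{x\in\mathbb R^{nN}}\sum_{i}\Big(\tfrac12x_i^TA_i(t)x_i+c_i(t)^Tx_i\Big)\quad\text{s.t.}\quad\sum_ix_i=b,\tag{7}$$
where $b=\sum_ib_i\in\mathbb R^n$ and the $b_i$ are constant.

*Assumption 1:* Each $A_i$ is symmetric and Lipschitz, with $I\preceq A_i(t)\preceq\kappa I$ and $\|\dot A_i(t)\|\le\sigma$, where $\sigma>0$. Each $c_i$ is bounded and Lipschitz.

*Assumption 2:* There are constant symmetric matrices $H_i$ with $I\preceq H_i\preceq\kappa I$, and a symmetric matrix $K(t)\succeq I$ common to all agents, such that $\|K(t)A_i(t)-H_i\|\le\varepsilon$ for all $i$ and $t$, where $\varepsilon>0$.

The lower bound $A_i\succeq I$ is a normalization of uniform strong convexity. The agents do not use $K$ or $H_i$. Assumption 2 holds for every $\varepsilon>0$ in both cases of [8]. For identical Hessians $A(t)$, take $K=\kappa A^{-1}$ and $H_i=\kappa I$. For constant Hessians, take $K=I$ and $H_i=A_i$. Hessians satisfying (4) meet both assumptions for any $\kappa\ge1+2\varepsilon$, with $K=I$ and $H_i=(1+\varepsilon)I$.

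Let $p_i=A_i(t)x_i+c_i(t)$ be the marginal cost of agent $i$. We study
$$\dot x_i=-\alpha(x_i-b_i)-\sum_{j\in N_i}\big(\zeta(p_i-p_j)+\mu s_{ij}\big),\qquad s_{ij}=-s_{ji}\in\operatorname{Sgn}(p_i-p_j),\tag{8}$$
with $\alpha,\zeta\ge0$ and $\mu>0$. Initial states are *feasible*, meaning that $\sum_ix_i(0)=b$, and (8) preserves this equality. The *damping* of (8) is
$$\gamma=\alpha+\zeta\lambda_2.$$

For $n=1$, law (8) is the core of both identical-Hessian algorithms of [8]. The auxiliary allocations in [8, Eq. (24)] obey it with $\alpha=0$. In [8, Eq. (19)], the sum of each local multiplier and marginal cost decays exponentially, and where these sums vanish the allocations obey (8) with $\zeta=0$. In [8], the coupling gains are also divided by the common Hessian. We omit that factor, which has no counterpart for nonidentical Hessians.

A solution is a locally absolutely continuous function satisfying (8) almost everywhere. Solutions exist for all $t\ge0$, because the right side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly [19]. They are unique. Indeed, if $y$ is the difference of two solutions, monotonicity of $\operatorname{Sgn}$ gives $\frac{d}{dt}\sum_iy_i^TA_iy_i\le\sigma\sum_iy_i^TA_iy_i$.

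We say that (8) *tracks globally in finite time* if, from every feasible initial state, $x(t)=x^*(t)$ for all sufficiently large $t$.

At the optimum, all marginal costs equal
$$p^*=\Big(\sum_iA_i^{-1}\Big)^{-1}\Big(b+\sum_iA_i^{-1}c_i\Big).$$
Hence $x^*$ is bounded and Lipschitz. Define
$$e=x-x^*,\qquad r_i=p_i-p^*=A_ie_i,\qquad v_i=\dot x_i^*+\alpha(x_i^*-b_i),$$
and let $\nu=\operatorname{ess\,sup}_t\|v(t)\|<\infty$. The number $\nu$ does not depend on the initial state. Law (8) becomes
$$\dot e=-\alpha e-u-v,\qquad u_i=\sum_{j\in N_i}\big(\zeta(r_i-r_j)+\mu s_{ij}\big),\tag{9}$$
with $e,u,v\in\mathcal Z$. Below, $A$ and $H$ denote the block diagonal matrices with blocks $A_i$ and $H_i$, and differential relations hold almost everywhere.

## III. Main Results

We first give sufficient conditions. We then prove a matching lower bound on the damping, and finally consider bounded laws on general graphs.

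### A. Global Tracking With Small or No Damping

*Theorem 1:* Suppose that Assumption 1 holds. Law (8) tracks globally in finite time in each of the following cases.

(a) Assumption 2 holds, $\gamma>\varepsilon\sigma$, and
$$\mu>\frac{\kappa\nu}{\sqrt{\lambda_2}\,(1-\varepsilon\sigma/\gamma)}.$$

(b) $\gamma\ge\sigma/2$ and $\mu>\nu/\sqrt{\lambda_2}$.

*Proof:* By (1) and Lemma 1,
$$r^Tu=\zeta r^T\mathbf Lr+\mu\mathrm{TV}(r)\ge\zeta\lambda_2\|e\|^2+\mu\sqrt{\lambda_2}\,\|\Pi r\|.\tag{10}$$
Since $u\in\mathcal Z$, we have $r^Tu\le\|\Pi r\|\|u\|$. Therefore
$$\|u\|\ge\mu\sqrt{\lambda_2}\quad\text{whenever }e\ne0.\tag{11}$$

(a) Write $H_ie_i=Kr_i+\delta_i$, where $\|\delta_i\|\le\varepsilon\|e_i\|$. Because $K\succeq I$ is common to all agents,
$$\sum_i(Kr_i)^Tu_i=\sum_{\mathcal E}(r_i-r_j)^TK\big(\zeta(r_i-r_j)+\mu s_{ij}\big)\ge r^Tu.$$
Let $V_0=\frac12e^THe$. From (9), (10), and $\mu\sqrt{\lambda_2}\ge\kappa\nu$,
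$$\dot V_0\le-\alpha\|e\|^2-r^Tu+\varepsilon\|e\|\|u\|+\kappa\nu\|e\|\le-\gamma\|e\|^2+\varepsilon\|e\|\|u\|.\tag{12}$$

Next, $u$ is a subgradient at $r$ of the convex function
$$J(r)=\tfrac\zeta2r^T\mathbf Lr+\mu\mathrm{TV}(r).$$
Thus $t'\mapsto J(r(t'))-u(t)^Tr(t')$ is minimized at $t'=t$. It follows that $\dot J=u^T\dot r$ wherever both derivatives exist. Since $\dot r=\dot Ae-\alpha r-Au-Av$ and $r^Tu\ge0$,
$$\dot J\le\sigma\|e\|\|u\|-\|u\|^2+\kappa\nu\|u\|.\tag{13}$$

Set $V=V_0+(\varepsilon/\sigma)J$. Combining (12) and (13) with $2\varepsilon\|e\|\|u\|\le\gamma\|e\|^2+\varepsilon^2\|u\|^2/\gamma$ gives
$$\dot V\le-\frac\varepsilon\sigma\|u\|\left[\Big(1-\frac{\varepsilon\sigma}{\gamma}\Big)\|u\|-\kappa\nu\right].$$
By (11) and the choice of $\mu$, the right side is at most a negative constant whenever $e\ne0$. The function $V$ is nonnegative and vanishes exactly when $e=0$. Hence it reaches zero in finite time and stays there.

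(b) Let $V=\frac12e^TAe$. Since $v\in\mathcal Z$, (10) gives
$$\dot V\le\Big(\frac\sigma2-\gamma\Big)\|e\|^2-(\mu\sqrt{\lambda_2}-\nu)\|\Pi r\|\le-(\mu\sqrt{\lambda_2}-\nu)\sqrt{2V/\kappa}.$$
Again $V$ reaches zero in finite time and stays there. ∎

*Remark 1:* Part (b) is the usual energy estimate and has the same order as the conditions in [8]. The improvement is part (a), where $J$ provides the additional dissipation $\|u\|^2$.

*Theorem 2:* Suppose that Assumption 1 holds and $\alpha=\zeta=0$.

(a) If $n=1$ and $\mu>\sqrt N\nu$, then (8) tracks globally in finite time.

(b) Let $n$ be arbitrary and let Assumption 2 hold. Take either pair $(w,\Gamma)$ from Lemma 1, and replace $\mu s_{ij}$ in (8) by $\mu w_{ij}s_{ij}$. If
$$\varepsilon\Gamma<1,\qquad\mu>\frac{\sqrt N\kappa\nu}{1-\varepsilon\Gamma},$$
then the law tracks globally in finite time.

*Proof:* (a) Let $V=\sum_i\max\{e_i,0\}$ and $\mathcal S=\{i:e_i>0\}$. Almost everywhere, $\dot V=\sum_{i\in\mathcal S}\dot e_i$. If $e\ne0$, then $\mathcal S$ is a nonempty proper subset of $\mathcal I$. Each edge from $i\in\mathcal S$ to $j\notin\mathcal S$ has $r_i>0\ge r_j$, and so $s_{ij}=1$. The contributions of edges inside $\mathcal S$ cancel. Therefore $\dot V\le-\mu+\sqrt N\nu<0$ whenever $V>0$.

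(b) Let $\mathrm{TV}_w=\sum_{\mathcal E}w_{ij}\|r_i-r_j\|$. With $V_0$ and $\delta_i$ as above, (2) gives
$$\begin{aligned}\dot V_0&=-\mu\sum_{\mathcal E}w_{ij}\big(K(r_i-r_j)+\delta_i-\delta_j\big)^Ts_{ij}-e^THv\\&\le-\mu(1-\varepsilon\Gamma)\mathrm{TV}_w+\kappa\nu\|e\|.\end{aligned}$$
The edges with $w_{ij}\ge1$ connect all nodes. Hence
$$\mathrm{TV}_w\ge\max_{i,j}\|r_i-r_j\|\ge\|\Pi r\|/\sqrt N\ge\|e\|/\sqrt N.$$
Thus $\dot V_0$ is at most a negative constant times $\sqrt{V_0}$, which proves the claim. ∎

*Remark 2:* The elementary proof of part (a) also allows $\alpha,\zeta\ge0$ and a time-varying gain with $\inf_t\mu(t)>\sqrt N\nu$. For the scalar exchange dynamics in [8], a sufficiently large signum gain therefore makes the damping conditions unnecessary. By part (b), damping can be necessary only when the Hessians are both nonidentical and time varying.

### B. A Matching Lower Bound on Rings and Paths

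In the counterexamples, $c_i=0$ and $b_i=0$, so that $x^*\equiv0$ and $\nu=0$. Any other constant optimum is obtained by translation.

*Theorem 3:* There are absolute constants $c_*,C_*>0$ with the following property. Let $G$ be a ring or a path, let $n\ge2$ and $\sigma>0$, and suppose that
$$C_*/N\le\varepsilon\le1/2,\qquad\alpha+\zeta\lambda_2\le c_*\varepsilon\sigma.$$
Then there are smooth periodic Hessians satisfying (4) such that, with $c_i=b_i=0$ and for every $\mu>0$, law (8) has a feasible periodic solution with
$$\|x_i(t)-x_i^*(t)\|\ge\frac{\mu}{\varepsilon\sigma N}\quad\text{for all }i\text{ and }t.$$

The idea is to let the marginal costs form a moving staircase around a square. On each edge, the two marginal costs agree most of the time. During that time, the edge is in sliding mode and can return everything that it transferred while they differed.

*Proof:* If $x$ solves (8) with $c_i=b_i=0$ and gain $1$, then $\mu x$ solves it with gain $\mu$ and the same Hessians. We may therefore take $\mu=1$. Number the agents $0,\dots,N-1$ along the graph, read indices modulo $N$, and put $\xi_i=i/N$. All vectors below lie in a fixed coordinate plane of $\mathbb R^n$. Let $\langle y\rangle$ be the distance from $y$ to the nearest integer.

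*Step 1: Fixed profiles.* Fix four smooth $1$-periodic functions.

- The curve $Q$ runs around the boundary of $[-1,1]^2$ and satisfies $Q(\xi+\frac12)=-Q(\xi)$. On each interval $[\frac l4,\frac{l+1}4]$, $l\in\mathbb Z$, it traverses one side monotonically. It rests at a corner whenever $\xi$ is within $\frac1{10}$ of a multiple of $\frac14$.
- The vector $S$ satisfies $\|S\|\le1$. On $[\frac l4+\frac1{20},\frac{l+1}4-\frac1{20}]$, it is the unit vector in the direction in which $Q$ traverses the corresponding side. It vanishes when $\langle\xi\rangle\le\frac1{40}$.
- The scalar $g$ satisfies $|g|\le\frac12$ and $g'\ge-1$, with $g'(y)=-1$ when $\langle y\rangle\ge\frac1{32}$. To obtain it, take $g(0)=0$ and let $g'+1$ be an even nonnegative periodic bump of unit mass.
- The scalar $\chi\in[0,1]$ equals $1$ when $\langle y\rangle\le\frac1{16}$ and $0$ when $\langle y\rangle\ge\frac18$. Its mean $\bar\chi$ is at least $\frac18$.

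In this proof, $C_0$, $C_1$, and the constants in $O(\cdot)$ depend only on these profiles.

*Step 2: Marginal costs.* Let $k$ be an integer with $20\le k\le N/32$, and let $\omega>0$. Both are chosen in Step 5. Define
$$\rho=\frac{k^2}{N\omega},\qquad P(\xi,\phi)=Q\Big(\xi+\frac{g(k\xi-\phi)}k\Big),\qquad p_i(t)=\rho P(\xi_i,\omega t).$$
The function $P$ is $1$-periodic in each variable, and
$$\|\partial_\xi P\|\le C_0,\quad\partial_\xi^2P=O(k),\quad\partial_\phi P=O(1/k),\quad P-Q(\xi)=O(1/k).\tag{14}$$
Put $\Delta_i(\phi)=\rho[P(\xi_i+1/N,\phi)-P(\xi_i,\phi)]$, so that $p_{i+1}-p_i=\Delta_i(\omega t)$. We claim that
$$\Delta_i(\phi)\ne0\ \Longrightarrow\ \langle k\xi_i-\phi\rangle<\tfrac1{16}\ \text{ and }\ \frac{\Delta_i(\phi)}{\|\Delta_i(\phi)\|}=S(\xi_i).\tag{15}$$

To see this, let $\xi$ run over $[\xi_i,\xi_i+1/N]$. The argument of $Q$ is nondecreasing. Since $k/N\le\frac1{32}$, it is constant if $\langle k\xi_i-\phi\rangle\ge\frac1{16}$. It also stays within $\frac1N+\frac1{2k}\le\frac1{20}$ of $\xi_i$. If $Q$ is not constant on that range, then $\xi_i\in[\frac l4+\frac1{20},\frac{l+1}4-\frac1{20}]$ for some $l$, and the whole range lies in $[\frac l4,\frac{l+1}4]$. There $Q$ moves in the direction $S(\xi_i)$. This proves (15).

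*Step 3: Edge flows.* Let $\bar Q=\frac1N\sum_iQ(\xi_i)$. Since $Q$ is Lipschitz with mean zero, $\bar Q=O(1/N)$. Define
$$\bar x_i=\frac{\rho}{1+\varepsilon}\big(Q(\xi_i)-\bar Q\big),\qquad Y_i=\alpha\sum_{j=0}^i\bar x_j.$$
Then $\|\bar x_i\|\le3\rho$, $Y_{N-1}=0$, and $Y_i-Y_{i-1}=\alpha\bar x_i$ for all $i$ modulo $N$. Suppose for now that
$$C_0\zeta\rho/N\le1,\qquad24\alpha\rho N\le1.\tag{16}$$
It follows that $\|\zeta\Delta_i\|\le1$, $\|Y_i\|\le\frac18$, and $\|\alpha\bar x_i\|\le\frac1{8N}$. Set
$$W_i(\phi)=\zeta\Delta_i(\phi)+S(\xi_i)\chi(k\xi_i-\phi),$$
$$\Psi_i(\phi)=W_i(\phi)-\tfrac12W_i(\phi+\tfrac14)-\tfrac12W_i(\phi+\tfrac12)+\frac{Y_i}{\bar\chi}\,\chi(k\xi_i-\phi-\tfrac34).\tag{17}$$

We have $\|W_i\|\le2$, and (15) shows that $W_i(\phi)=0$ unless $\langle k\xi_i-\phi\rangle<\frac18$. Hence at most one of the four terms in (17) is nonzero at any $\phi$. If $\langle k\xi_i-\phi\rangle<\frac18$, then $\Psi_i-\zeta\Delta_i=S(\xi_i)\chi(k\xi_i-\phi)$. Otherwise, $\Delta_i=0$ and $\|\Psi_i\|\le1$. In both cases, using (15),
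$$\Psi_i(\phi)\in\zeta\Delta_i(\phi)+\operatorname{Sgn}(\Delta_i(\phi)).\tag{18}$$

The mean of $\Psi_i$ over a period is $Y_i$. By (14) and (16),
$$\zeta(\Delta_i-\Delta_{i-1})=O(\zeta\rho k/N^2)=O(k/N).$$
The factors $S(\xi_i)$, $\chi(k\xi_i-\cdot)$, and $Y_i$ are bounded and also change by $O(k/N)$ from one index to the next. Thus
$$\Psi_i-\Psi_{i-1}=O(k/N).\tag{19}$$

Finally, $N\ge640$, so $S(\xi_{N-1})=0$. By (15) and $Y_{N-1}=0$, we get $\Psi_{N-1}\equiv0$. The edge $\{N-1,0\}$ carries no flow, so the construction applies to the path as well as to the ring.

*Step 4: Allocations.* The functions
$$\eta_i(t)=\Psi_i(\omega t)-\Psi_{i-1}(\omega t)-\alpha\bar x_i$$
are smooth, have period $1/\omega$ and mean zero, are $O(k/N)$, and sum to zero. Let $z_i$ be the unique solution of $\dot z_i=-\alpha z_i+\eta_i$ with period $1/\omega$ and mean zero. By uniqueness, $\sum_iz_i=0$.

For $\alpha>0$, we have $z_i(t)=\int_0^\infty e^{-\alpha t'}\eta_i(t-t')\,dt'$. Hence $\alpha\|z_i\|\le\sup\|\eta_i\|$, which also holds for $\alpha=0$. Therefore $\dot z_i=O(k/N)=O(\rho\omega/k)$. Since $z_i$ has mean zero and period $1/\omega$, it follows that $z_i=O(\rho/k)$.

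Put $x_i=\bar x_i+z_i$. Then $\sum_ix_i=0$ and
$$\dot x_i=-\alpha x_i+\Psi_i(\omega t)-\Psi_{i-1}(\omega t).\tag{20}$$
By (14) and the bounds on $\bar Q$ and $z_i$, there is an absolute constant $C_1\ge5$ such that
$$\|p_i-(1+\varepsilon)x_i\|\le\frac{C_1\rho}k,\qquad\|\dot p_i\|+2\|\dot x_i\|\le\frac{C_1\rho\omega}k.\tag{21}$$

*Step 5: Parameters and Hessians.* Choose
$$k=\lceil2C_1/\varepsilon\rceil,\qquad\omega=\frac{\sigma k}{2C_1},\qquad C_*=96C_1.$$
Then $20\le k\le3C_1/\varepsilon\le N/32$, and
$$\frac{4C_1^2}{\varepsilon\sigma N}\le\rho\le\frac{6C_1^2}{\varepsilon\sigma N}.\tag{22}$$
Since $\alpha\le c_*\varepsilon\sigma$ and $\zeta\le c_*\varepsilon\sigma N^2/4$, the left sides in (16) are at most $\frac32C_0C_1^2c_*$ and $144C_1^2c_*$. Thus (16) holds for a sufficiently small absolute $c_*$.

Now (21) gives $\|p_i-(1+\varepsilon)x_i\|\le\varepsilon\rho/2$. Because $\|p_i\|\ge\rho$ and $\varepsilon\le\frac12$,
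$$\|x_i\|\ge\frac{1-\varepsilon/2}{1+\varepsilon}\,\rho\ge\frac\rho2.$$
Both inequalities in (3) follow from (21). Lemma 2 provides smooth periodic Hessians satisfying (4) with $p_i=A_ix_i$. By (18) and (20), $x$ solves (8) with $\mu=1$. The stated error bound follows from (22). ∎

To combine the results, fix $\kappa=2$. Call a pair $(\alpha,\zeta)$ *sufficient* if, for every problem satisfying Assumptions 1 and 2, some $\mu>0$ makes $x-x^*\to0$ from every feasible initial state. Let $\gamma^*$ be the infimum of $\alpha+\zeta\lambda_2$ over sufficient pairs.

*Corollary 1:* On a ring or a path with $\kappa=2$,
$$\begin{aligned}&\gamma^*=0&&\text{if }n=1\text{ or }\varepsilon<1/(6N),\\&c_*\varepsilon\sigma\le\gamma^*\le\varepsilon\sigma&&\text{if }n\ge2\text{ and }C_*/N\le\varepsilon\le1/2.\end{aligned}$$

*Proof:* For the unit weights, $\Gamma\le6N$. The first line follows from Theorem 2, and the second from Theorems 1(a) and 3. ∎

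*Remark 3:* The signum term itself causes the failure. If $\mu=0$ and $v=0$, then $V=e^T\mathbf L^+e$, with $\mathbf L^+$ the pseudoinverse, satisfies $\dot V=-2\alpha V-2\zeta e^TAe$. So when $\gamma>0$, the instance in Theorem 3 converges exponentially from every feasible state for $\mu=0$, and fails to converge globally for every $\mu>0$.

*Remark 4:* The periodic solution also satisfies $\|x_i\|\le2\rho\mu$. By (22), a positive signum gain that handles all feasible initial states with $\max_i\|x_i(0)\|\le R$ on this instance must be at least a constant times $\varepsilon\sigma NR$. Theorem 3 also holds for the componentwise signum, since every $\Delta_i$ is parallel to a coordinate axis and the unit ball lies in the cube $[-1,1]^n$.

### C. Divergence of Bounded Exchange Laws

One might try to avoid the damping by changing the nonlinearity or tuning each link separately. Consider
$$\dot x_i=\Phi_i(p):=-\sum_{j\in N_i}F_{ij}(p_i-p_j),\qquad F_{ij}=F_{ji}.\tag{23}$$

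*Assumption 3:* Each $F_{ij}:\mathbb R^n\to\mathbb R^n$ is Borel measurable, bounded, odd, and monotone. Here monotone means that $(F_{ij}(y)-F_{ij}(y'))^T(y-y')\ge0$. The law is also *nondegenerate*: the edges on which the range of $F_{ij}$ spans $\mathbb R^n$ connect all nodes.

This class includes the unit-vector and componentwise signum functions, saturations, and fixed boundary-layer approximations, with arbitrary positive link gains. It also includes the laws in Theorem 2. As for (8), monotonicity makes solutions unique.

*Theorem 4:* Let $n\ge2$ and $\sigma>0$, and suppose that $G$ and $\varepsilon$ satisfy the hypothesis of Lemma 3. For every law (23) satisfying Assumption 3, there are Lipschitz Hessians satisfying (4) and a feasible initial state such that, with $c_i=0$ and $b=0$,
$$\liminf_{t\to\infty}\frac{\|x_i(t)-x_i^*(t)\|}{t}>0\quad\text{for every }i\in\mathcal I.$$

*Proof:* Take $m,q,q^1,\dots,q^M$ from Lemma 3.

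*Step 1: Available directions.* Let $\psi_{ij}(y)=\sup_{y'}y^TF_{ij}(y')$. This is a seminorm, and it is a norm if the range of $F_{ij}$ spans $\mathbb R^n$. By oddness, $y^TF_{ij}(y')\ge-\psi_{ij}(y)$ for all $y'$. By nondegeneracy and compactness,
$$\psi_*:=\min_{\hat z\in\mathcal Z,\ \|\hat z\|=1}\ \sum_{\mathcal E}\psi_{ij}(\hat z_i-\hat z_j)>0.$$
For $s>0$, monotonicity gives
$$y^TF_{ij}(sy)\ge y^TF_{ij}(y')-\frac{2\|y'\|\sup\|F_{ij}\|}{s}.$$
Apply this to finitely many $y'$ whose images form an arbitrarily fine net of the bounded range of $F_{ij}$. It follows that $y^TF_{ij}(sy)\to\psi_{ij}(y)$ as $s\to\infty$, uniformly on bounded sets.

Let $\hat z\in\mathcal Z$ be a unit vector and let $\varrho>0$. Then
$$\hat z^T\Phi(\varrho q^l+s\hat z)=-\sum_{\mathcal E}(\hat z_i-\hat z_j)^TF_{ij}\big(\varrho(q_i^l-q_j^l)+s(\hat z_i-\hat z_j)\big).$$
An edge with $q_i^l=q_j^l$ contributes $-\psi_{ij}(\hat z_i-\hat z_j)+o(1)$ as $s\to\infty$. Any other edge contributes at most $\psi_{ij}(\hat z_i-\hat z_j)$. For each edge, the first case occurs for at least one more value of $l$ than the second. The average over $l$ is therefore at most $-\psi_*/M+o(1)$, uniformly in $\hat z$ and $\varrho$.

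Put $\beta=\psi_*/(2M)$ and fix $s$ large. Then, for all such $\hat z$ and $\varrho$,
$$\min_l\ \hat z^T\Phi(\varrho q^l+s\hat z)\le-\beta.\tag{24}$$

*Step 2: Steering along a ray.* Let $U=\sup\|\Phi\|\ge\beta$, and set
$$\tau=\frac{2\varepsilon}\sigma,\qquad T=\frac{8U\tau}\beta,\qquad R(t)=R_0+\frac{\beta t}{4\|q\|}.$$
We construct a continuous, piecewise linear $p(t)$ with $p(0)=(1+\varepsilon)R_0q$, and define
$$x(t)=R_0q+\int_0^t\Phi(p(t'))\,dt',\qquad z(t)=x(t)-R(t)q.$$
Since $\Phi$ takes values in $\mathcal Z$, so do $x$ and $z$.

At time $t_k=kT$, write $z(t_k)=\|z(t_k)\|\hat z$ with $\hat z\in\mathcal Z$ a unit vector. Put $\varrho=(1+\varepsilon)R(t_k)$ and choose a minimizer $l$ in (24). On $[t_k,t_k+\tau]$, move $p$ linearly to $\varrho q^l+s\hat z$. Hold it there until $t_{k+1}$. Then
$$\hat z^T\big(z(t_{k+1})-z(t_k)\big)\le U\tau-\beta(T-\tau)+\frac{\beta T}4\le-\frac{\beta T}2.$$
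Since $\|\dot z\|\le2U$,
$$\|z(t_{k+1})\|^2\le\|z(t_k)\|^2-\beta T\|z(t_k)\|+4U^2T^2.$$
Thus $\|z(t_k)\|$ cannot increase when it exceeds $4U^2T/\beta$, and it never increases by more than $2UT$ in one step. As $z(0)=0$, we obtain
$$\|z(t)\|\le4U^2T/\beta+4UT\quad\text{for all }t\ge0.\tag{25}$$

*Step 3: Hessians.* In this step, $O(1)$ is uniform in $t$ and $R_0$. By (25), $x_i=R(t)q_i+O(1)$. Put $\varepsilon'=(1+\varepsilon)m<\varepsilon$. For $t\in[t_k,t_{k+1}]$, both $p_i(t_k)$ and $p_i(t_{k+1})$ lie within $\varepsilon'R(t)\|q_i\|+O(1)$ of $(1+\varepsilon)R(t)q_i$, and $p_i(t)$ lies on the segment between them. Consequently,
$$\|p_i-(1+\varepsilon)x_i\|\le\varepsilon'\|x_i\|+O(1),$$
$$\|\dot p_i\|+(1+2\varepsilon)\|\dot x_i\|\le\frac{\varepsilon'}{\varepsilon}\,\sigma\|x_i\|+O(1).$$
Every $q_i$ is nonzero. For sufficiently large $R_0$, therefore, $x_i$ never vanishes and (3) holds on $[0,\infty)$. Lemma 2 gives Hessians satisfying (4) with $p_i=A_ix_i$. For these Hessians, $x$ solves (23), $x^*\equiv0$, and $\|x_i(t)\|/t\to\beta\|q_i\|/(4\|q\|)>0$. ∎

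*Remark 5:* The Hessians in Theorem 4 depend on the law, and the initial state grows as $\sigma$ decreases. The theorem rules out a guarantee for all initial states. It does not rule out convergence from a prescribed bounded set with a gain chosen for that set.

## IV. Examples

The following values are evaluations of the theorems, and no simulation is involved. There are $n\ge2$ resources, and all Hessian eigenvalues lie in $[1,\kappa]$, so that $\varepsilon=(\kappa-1)/2$ is admissible.

Consider first a ring with $N\ge5$, for which $h\ge4/N$. By Theorem 2(b), the undamped signum law with a sufficiently large gain tracks globally if
$$\kappa<\sqrt{1+2/N}.$$
By Theorem 4, every law satisfying Assumption 3 can diverge if
$$\kappa>\frac{1+\sin(2\pi/N)}{1-\sin(2\pi/N)}.$$
The largest condition number that such laws tolerate on a ring is thus $1+\Theta(1/N)$.

For the six-agent ring used in [8], the two thresholds are about $1.15$ and $13.93$. For $N=1000$, they are about $1.001$ and $1.0127$. On the larger ring, eigenvalues in $[1,1.013]$ already permit divergence, however slowly the Hessians vary. For the same class, Theorem 1(a) restores global tracking with any $\gamma>0.0065\,\sigma$, whereas the usual energy estimate asks for $\gamma\ge0.5\,\sigma$.

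Consider next a family of expanders, with $d_{\max}$ bounded and $h$ bounded away from zero. Here $D=\Theta(\ln N)$, and Theorem 2(b) tolerates a mismatch independent of $N$. Hence $\ln N$ in (5) cannot be replaced by $o(\ln N)$. Rings show, in the other direction, that the order $1/D$ obtained with the path weights cannot be improved on all graphs.

## V. Conclusion

This article bounded the damping that the exchange law (8) needs for tracking from every feasible initial state. For two or more resources on rings and paths, with $\kappa=2$ and $C_*/N\le\varepsilon\le1/2$, the critical damping has order $\varepsilon\sigma$. It is zero for one resource and for $\varepsilon<1/(6N)$. On general graphs with bounded condition number, a suitably weighted signum law tolerates a mismatch of order $1/D$, while no law satisfying Assumption 3 tolerates the range (5) when $n\ge2$. The sharp constants, the exact threshold for a given graph, and the stability of the periodic orbit in Theorem 3 are not determined here.

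## Appendix A: Proof of Lemma 1

Since $e\in\mathcal Z$, we have $\|e\|^2\le e^Tr=e^T\Pi r$, which gives $\|e\|\le\|\Pi r\|$.

For any node $o$, the identity $\sum_jA_j^{-1}r_j=0$ can be written as
$$\Big(\sum_jA_j^{-1}\Big)r_o=\sum_jA_j^{-1}(r_o-r_j).$$
As $\kappa^{-1}I\preceq A_j^{-1}\preceq I$, it follows that
$$N\|r_o\|\le\kappa\sum_j\|r_j-r_o\|,\qquad\|e_j\|\le\|r_j\|.\tag{26}$$

For the unit weights, we use the standard inequality
$$\frac1N\sum_{o,j}\|r_j-r_o\|\le\frac2h\mathrm{TV}(r).\tag{27}$$
For indicator functions, (27) follows from the definition of $h$. Integration over level sets extends it to scalar functions. Averaging over one-dimensional projections then extends it to Euclidean vectors. By (27), some $o$ satisfies $\sum_j\|r_j-r_o\|\le2\mathrm{TV}(r)/h$. By (26), the left side of (2) is at most
$$d_{\max}\sum_j\|r_j\|\le d_{\max}(1+\kappa)\frac2h\mathrm{TV}(r).$$

For the path weights, let $o$ be the root. Let $\ell_j$ be the sum of $\|r_i-r_{i'}\|$ over the edges $\{i,i'\}$ of the path from $j$ to $o$. Then $\sum_j\ell_j=\sum_{\mathcal E}w_{ij}\|r_i-r_j\|$ and $\|r_j-r_o\|\le\ell_j$. This path has at most $D$ edges, and each node $i$ on it satisfies $\|e_i\|\le\|r_o\|+\ell_j$. Summing over the paths and using (26), the left side of (2) is at most
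$$2D\sum_j(\|r_o\|+\ell_j)\le2D(1+\kappa)\sum_j\ell_j.$$

## Appendix B: Proof of Lemma 2

For $d,y\in\mathbb R^n$, define the symmetric matrix
$$B(d,y)=dy^T+yd^T-(d^Ty)I.$$
The eigenvalues of $dy^T+yd^T$ belong to $\{0,\ d^Ty\pm\|d\|\|y\|\}$. Hence $\|B(d,y)\|\le\|d\|\|y\|$.

Take $d=p-(1+\varepsilon)x$ and $y=x/\|x\|^2$, and set $A=(1+\varepsilon)I+B(d,y)$. Then $B(d,y)x=d$, so $Ax=p$. Also $\|B(d,y)\|\le\varepsilon$, which gives the first part of (4). Since $B$ is bilinear and $\|\dot y\|=\|\dot x\|/\|x\|^2$,
$$\|\dot A\|\le\frac{\|\dot d\|}{\|x\|}+\frac{\|d\|\|\dot x\|}{\|x\|^2}\le\frac{\|\dot p\|+(1+2\varepsilon)\|\dot x\|}{\|x\|}\le\sigma.$$
Finally, $A$ is a smooth function of $(x,p)$ on $\{x\ne0\}$, so it inherits smoothness and periodicity.

## Appendix C: Proof of Lemma 3

Identify a plane in $\mathbb R^n$ with $\mathbb C$, and write $\mathrm j=\sqrt{-1}$.

Suppose that (5) holds. Let $\ell_i$ be the distance of node $i$ from one end of a diameter, so that both $0$ and $D$ occur among the $\ell_i$. Put $\theta=2\pi\ln N/D$ and
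$$Z_0=\sum_ie^{-\theta\ell_i}\ge1,\qquad Z_1=\sum_ie^{-\theta(D-\ell_i)}\ge1.$$
Under the probability weights $e^{-\theta\ell_i}/Z_0$, the mean of $e^{\theta\ell_i}$ is $N/Z_0\le N$. By Jensen's inequality, the mean of $\ell_i$ is at most $D/(2\pi)$. The mean of $e^{\mathrm j\pi\ell_i/D}$ is therefore within $\frac12$ of $1$. In the same way, its mean under the weights $e^{-\theta(D-\ell_i)}/Z_1$ is within $\frac12$ of $-1$.

For $\ell\in\mathbb Z$, define
$$f(\ell)=\frac{e^{-\theta\ell}}{2Z_0}+\frac{e^{-\theta(D-\ell)}}{2Z_1},\qquad a=\sum_if(\ell_i)e^{\mathrm j\pi\ell_i/D},$$
$$\tilde q(\ell)=f(\ell)\big(e^{\mathrm j\pi\ell/D}-a\big).$$
Then $\sum_if(\ell_i)=1$ and $|a|\le\frac12$. Thus the numbers $q_i=\tilde q(\ell_i)$ sum to zero, and $|\tilde q(\ell)|\ge f(\ell)/2>0$. Since $e^{-\theta}\le f(\ell\pm1)/f(\ell)\le e^\theta$,
$$|\tilde q(\ell\pm1)-\tilde q(\ell)|\le(e^\theta-1)|\tilde q(\ell)|+e^\theta f(\ell)\frac\pi D\le m|\tilde q(\ell)|,$$
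where, by (5),
$$m:=e^\theta\Big(1+\frac{2\pi}D\Big)-1\le e^{\varepsilon/2}-1\le\frac\varepsilon2e^{1/4}<\frac{2\varepsilon}3\le\frac{\varepsilon}{1+\varepsilon}.$$

For $l=1,2,3$, let $q_i^l=\tilde q(\ell')$, where $\ell'$ is the unique integer with $|\ell'-\ell_i|\le1$ and $\ell'\equiv l\pmod3$. Property 1 follows from the last estimate. Adjacent nodes have $|\ell_i-\ell_j|\le1$, so they receive the same $\ell'$ for at least two values of $l$. This is property 2.

Now suppose that (6) holds. It suffices to treat the ring, which contains the path. Put $\varphi=2\pi/N<\pi/2$, $q_i=e^{\mathrm j\varphi i}$, and $m=\sin\varphi$. Partition the ring into $\lceil N/3\rceil$ arcs of at most three nodes. In each arc, choose a node $o$ within distance one of all its nodes, and give every node of the arc the value $q_o\cos\varphi$. This value differs from $q_o$ by $1-\cos\varphi\le\sin\varphi$, and from $q_{o\pm1}$ by $\sin\varphi$.

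Let $q^1,\dots,q^N$ be obtained in this way from the $N$ rotations of the partition. Property 1 holds. Each edge joins two different arcs in exactly $\lceil N/3\rceil<N/2$ rotations, so property 2 holds as well.
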